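# Stable Distribution Shifts: The Logarithmic Price of Imposing Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution shift can be modeled by replacing the training distribution with its I-projection onto a convex set that encodes prior knowledge. We ask how much this step, or any substitute for it, must magnify statistical distance. The I-projection obeys the data-processing inequality only for contamination sets, and for all other sets it is not even uniformly continuous. We show that it can always be stabilized. On a sample space of $n$ points, some map onto the set agrees with the I-projection whenever the importance weights are at most $W$, and multiplies squared Hellinger distances by at most $(\frac12+o(1))W\log n$. For some polytopes, no such map beats $0.19\,W\log n$. This determines, up to a constant, the worst-case radius needed for distributionally robust optimization after the shift. For $d$ moment constraints on any compact sample space, we give an explicit map with factor $O(Wd)$.

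## 1 Introduction

A model is often trained on one population and deployed on another, about which only a few facts are known. A hospital may hold detailed records of its own patients, for instance, and know little more about its region than the age profile. Sutter, Krause and Kuhn [20] collect such facts in a convex set $\Pi$ of distributions. Following the principle of minimum discriminating information (MDI), they model the test distribution as the I-projection $f(P)$ of the training distribution $P$ onto $\Pi$. They guard against sampling error by distributionally robust optimization (DRO) over a ball around the projected empirical distribution.

This ball has to cover the sampling error that remains *after* the projection. In [20] its radius is justified by the data-processing inequality $\mathsf D(f(P')\|f(P))\le \mathsf D(P'\|P)$. However, $f$ is not a Markov kernel, and the inequality can fail by an arbitrarily large factor. Is this instability peculiar to MDI, or is it shared by every way of turning a training distribution into a member of $\Pi$? We show that changing $f$ only where its weights are large leaves a logarithmic loss, and that this loss cannot be avoided.

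**Contributions.**

- We characterize the convex sets whose I-projection is *stable*.
- We construct a *stable modification* of the I-projection for every convex set, and prove that its worst-case guarantee is *optimal* within a factor of 2.7 for large sample spaces.
- We show that stability is *necessary and sufficient* for out-of-sample guarantees of DRO with a proportionally enlarged radius.
- For moment constraints, we give an *explicit rule* whose stability does not depend on the size of the sample space.

All proofs are in the Appendix (Section 6).

## 2 Related work

The geometry of I-projections goes back to Csiszár [8]. They underlie survey calibration [9], entropy balancing [13] and recent methods for domain alignment [1]. Bounding the weights is a classical safeguard [9], but it can make the constraints infeasible. Wolfer and Watanabe [22] give a contraction result for the reverse projection onto special, doubly autoparallel families. The exponential guarantees considered here originate with Van Parys, Mohajerin Esfahani and Kuhn [21].

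Mathematically, ours is a Lipschitz extension problem with a constrained target. The theorems of Ball [2] and Mendel and Naor [17] give dimension-free extensions into targets with uniformly convex barycenters. Mixtures lack this property in the Hellinger metric. A recent preprint [19] obtains dimension-free extension from Hilbert space into $\ell_1$, but this does not pass to subspaces, by a construction of Kalton [15, 17].

We know of no earlier bounds for general convex sets in the Hellinger metric. Classical gluing arguments [14] lose a power of $n$. Kalton's construction, which we adapt in Proposition 5.1, gives a lower bound of order only $\sqrt{\log n}$. We obtain the exact order $\log n$.

Several ingredients are borrowed. The upper bound uses Minty's minimax approach to Kirszbraun's theorem [18] and Whitney-type gluing [14]. It also compares divergences by controlling likelihood ratios, as is common in density estimation [6, 23]. The lower bound uses the Poincaré inequality of an expander, as in [16]. Linear projections onto cycle spaces are studied in [10], and codes are used for Hamming sensitivity bounds in [24]. Section 5 uses the barrier of [5, 12].

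## 3 Problem statement and motivating examples

Until Section 5, the sample space $\Xi$ has $n\ge3$ points. Prior knowledge is given by
$$\Pi=\{Q\in\mathcal P(\Xi):\mathbb E_Q[\psi]\in E\},$$
where $\psi:\Xi\to\mathbb R^d$ and $E$ is compact and convex. Every closed convex set of distributions has this form. We assume throughout that $\Pi$ contains a distribution with full support.

The I-projection is $f(P)=\arg\min_{Q\in\Pi}\mathsf D(Q\|P)$, where $\mathsf D$ is the relative entropy in nats. The risk of a decision $\theta$ is $R(\theta,Q)=\mathbb E_Q[L(\theta,\xi)]$, and $\widehat P_N$ is the empirical distribution of $N$ independent samples from $P$. For finite nonnegative measures, put
$$\mathsf H^2(P,Q)=\sum_\xi\big(\sqrt{P(\xi)}-\sqrt{Q(\xi)}\big)^2 .$$
This function is jointly convex and positively homogeneous, hence subadditive. On distributions, $\mathsf H^2\le\mathsf D$.

**Definition 3.1 (Shift rule).** A *shift rule* is a map $g:\mathcal P(\Xi)\to\Pi$ that fixes every member of $\Pi$. Its *amplification* is
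$$\Lambda(g)=\sup_{P\ne P'}\frac{\mathsf H^2(g(P),g(P'))}{\mathsf H^2(P,P')}.$$

In particular, $g$ multiplies the Fisher information of any parametric model by at most $\Lambda(g)$, wherever both informations are defined.

**Example 3.1 (Capping an overrepresented group).** Let $\Xi=\{0,1,2\}$, $\psi=1_{\{0\}}-\frac14$ and $E=[-\frac14,\frac14]$, so that $\Pi=\{Q:Q(0)\le\frac12\}$. For $0<\epsilon<\frac12$,
$$P_s=(1-\epsilon,\ \epsilon(1-s),\ \epsilon s)\quad\text{has}\quad f(P_s)=\big(\tfrac12,\ \tfrac{1-s}2,\ \tfrac s2\big).$$
Along this family, $f$ multiplies both $\mathsf D$ and $\mathsf H^2$ by $1/(2\epsilon)$.

This affects the predictor $\sup\{R(\theta,Q):Q\in\Pi,\ \mathsf D(f(\widehat P_N)\|Q)\le r\}$ of [20]. Take $L=1_{\{2\}}$, $P=P_{0.9}$ and $r=0.01$. The true risk is $0.45$. By Pinsker's inequality, the prediction is below $0.2$ when $\widehat P_N$ is near $P_{0.1}$. This event has probability at least $e^{-2\epsilon N+o(N)}$, so the decay rate $r$ stated in [20, Theorem 4.1] fails for $\epsilon<r/2$.

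The example is typical.

**Proposition 3.1 (Stable I-projections).** *The following are equivalent.*

1. *$\mathsf D(f(P')\|f(P))\le\mathsf D(P'\|P)$ for all $P,P'$ with full support.*
2. *$f$ is uniformly continuous on the distributions with full support.*
3. *$\Pi$ is a contamination set, that is, $\Pi=\{Q:Q\ge\nu\}$ for a measure $\nu\ge0$ of mass at most one.*

The next example explains why Definition 3.1 uses the Hellinger distance.

**Example 3.2 (Relative entropy is too demanding).** The set in Example 3.1 contains $Q_1=(\frac12,\frac12,0)$ and $Q_2=(\frac12,0,\frac12)$, and $\mathsf D(\delta_0\|Q_i)=\log 2$. If a shift rule multiplied $\mathsf D$ by at most a finite factor, then $g(\delta_0)$ would be absolutely continuous with respect to both $Q_1$ and $Q_2$. This forces $g(\delta_0)=\delta_0\notin\Pi$.

We want to retain MDI wherever its weights are moderate. Call $w:\Xi\to(0,\infty)$ a *weight function* for $P$ if
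$$wP\in\Pi\quad\text{and}\quad \mathbb E_{wP}[\log w]\le\mathbb E_Q[\log w]\quad\forall Q\in\Pi. \tag{3.1}$$
This is the optimality condition for $f(P)=wP$ [8]. Every $P$ with full support has the weight function $f(P)/P$, and every $P\in\Pi$ has the weight function $1$.

**Definition 3.2 (Faithfulness).** For $W\ge1$, let $\mathcal S_W$ be the set of distributions that have a weight function bounded by $W$. A shift rule is *$W$-faithful* if it equals $f$ on $\mathcal S_W$.

Since $\mathcal S_1=\Pi$, every shift rule is $1$-faithful.

**Proposition 3.2 (Bounded weights).** *For $P,P'\in\mathcal S_W$, we have $\mathsf H^2(f(P),f(P'))\le W\,\mathsf H^2(P,P')$.*

**Main results.**

1. *Stability.* Every $\Pi$ has a $W$-faithful rule with amplification at most $(\frac12+o(1))W\log n$.
2. *Optimality.* Some $\Pi$ force amplification at least $0.19\,W\log n$. With $W=1$, this covers all shift rules.
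3. *Few moments.* Amplification $O(Wd)$ is achievable on every compact sample space, and order $W\sqrt d$ can be necessary.

## 4 Statistical guarantees

**Theorem 4.1 (Stable shift rules).** *There is a universal constant $C$ such that, for every $\Pi$ and every $W\ge1$, some $W$-faithful shift rule satisfies*
$$\Lambda(g)\le W\Big(\tfrac12\log n+C\sqrt{\log n}\Big).$$

The bound involves neither the number of constraints nor their conditioning. It also covers distributions whose I-projection does not exist.

The proof starts from the fact that the symmetrized relative entropy admits a Kirszbraun theorem with no loss. On each piece of a suitable cover, a tiny perturbation inside $\Pi$ makes all likelihood ratios at most $n^{2+o(1)}$. The two divergences then differ by a logarithmic factor, and the local extensions can be glued at negligible cost.

**Theorem 4.2 (Optimality).** *For every sufficiently large $n$, there is a polytope $\Pi$ such that, for all $W\ge1$, every $W$-faithful shift rule satisfies*
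$$\Lambda(g)\ge0.19\,W\log n.$$

Here $\Pi$ is built from the edge sets of an expander in which all degrees are even. To repair an edge set with two vertices of odd degree, a rule must join them by paths of logarithmic length. Moving one of these vertices by a single step changes a constant fraction of the repair on average.

We now turn to DRO. Given a shift rule $g$, define the predictor
$$R^g_\varrho(\theta,P')=\max\{R(\theta,Q):Q\in\Pi,\ \mathsf H^2(Q,g(P'))\le\varrho\}.$$
Call $\lambda$ an *admissible multiplier* for $g$ if, for all losses and all $\theta$, $P$ and $r>0$,
$$\limsup_{N\to\infty}\frac1N\log P^N\Big(R(\theta,g(P))>R^g_{\lambda r}(\theta,\widehat P_N)\Big)\le-r .$$

**Theorem 4.3 (Out-of-sample guarantee).** *If $\lambda\ge\Lambda(g)$, then for all $P$, $N$ and $r>0$,*
$$P^N\Big(\exists\theta:\ R(\theta,g(P))>R^g_{\lambda r}(\theta,\widehat P_N)\Big)\le(N+1)^ne^{-rN}.$$
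*Conversely, every admissible multiplier is at least $\Lambda(g)/4$.*

The guarantee is uniform in $\theta$, so it applies to the minimizer of the predictor. Together, the three theorems show that the best multiplier for a $W$-faithful model has order exactly $W\log n$ in the worst case. The lower bound also applies to the relative entropy balls of [20], which lie inside the Hellinger balls with the same $\varrho$.

**Remark 4.1 (What is certified).** For $P\in\mathcal S_W$, the certified risk is the MDI risk. For other $P$, the rule changes the modeled test distribution, and Proposition 3.1 shows that some change is needed unless $\Pi$ is a contamination set. The logarithm is the price of a model that is stable at *every* training distribution.

## 5 An explicit rule for moment constraints

Theorem 4.1 is an existence result. We now give a formula whose quality depends on the number of moments.

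In this section, $\Xi$ is any compact subset of a Euclidean space and $\psi$ is continuous. Weight functions are measurable with bounded logarithm, and $\mathsf H$ is defined through densities. Proposition 3.2 holds with the same proof. Put $\Psi=(1,\psi)$ and $k=d+1$. After removing redundant features, we may assume that the components of $\Psi$ are linearly independent.

Let $\mathcal K=\{\int\Psi\,d\nu:\nu\ge0\}$ be the moment cone. For $v\in\mathcal K$, choose measurably a measure $\sigma_v\ge0$ with $\int\Psi\,d\sigma_v=v$. Its mass is the first coordinate $v_0$. On $\mathcal Z=\{z:z^\top\Psi>0\text{ on }\Xi\}$, define
$$F(z)=\log\int_{\mathcal K}e^{-z^\top v}dv,\qquad \mu_z(v)=e^{-z^\top v-F(z)},\qquad \nu_z=\int_{\mathcal K}\sigma_v\,\mu_z(v)\,dv .$$

Given $P$, let $\rho=\inf_{P_0\in\mathcal S_W}\mathsf H(P,P_0)$ and $\tau=W\rho^2/k$. If $\rho=0$, define $g(P)$ by continuous extension of $f$ from $\mathcal S_W$. Otherwise, solve the convex program
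$$\min_{z\in\mathcal Z}\ \ 2W\,\mathbb E_P\big[e^{-z^\top\Psi}\big]+\tau F(z)+\max_{y\in\{1\}\times E}z^\top y \tag{5.1}$$
and set
$$g(P)=2We^{-z^\top\Psi}P+\tau\nu_z. \tag{5.2}$$
The first term reweights the training distribution, with weights below $2W$. The second adds synthetic mass so that the constraints hold exactly.

**Theorem 5.1 (Moment constraints).** *Problem (5.1) has a unique solution, and (5.2) defines a $W$-faithful shift rule with $\Lambda(g)\le CW(d+1)$ for a universal constant $C$.*

A power of $d$ is necessary.

**Proposition 5.1 (Dependence on the number of moments).** *For every $d\ge3$, there are $d$ equality constraints on a finite sample space for which every $W$-faithful rule has $\Lambda(g)\ge W\sqrt{d-2}/32$.*

We do not know the optimal exponent of $d$, which lies in $[\frac12,1]$. We also make no claim of polynomial running time, since the rule requires $\rho$ and integration over $\mathcal K$.

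## 6 Appendix

### 6.1 Proofs of Section 3

For $\bar P=(P+P')/2$, the bound $\mathsf D\le\chi^2$ gives
$$\mathsf D(P\|\bar P)+\mathsf D(P'\|\bar P)\le\sum\frac{(P-P')^2}{P+P'}\le2\mathsf H^2(P,P').$$
By the triangle inequality, any map $g$ on a convex set of distributions therefore satisfies
$$\mathsf H^2(g(P'),g(P))\le\lambda\mathsf D(P'\|P)\ \ \forall P,P'\quad\Longrightarrow\quad \mathsf H^2(g(P'),g(P))\le4\lambda\mathsf H^2(P',P)\ \ \forall P,P'. \tag{6.1}$$

**Proof of Proposition 3.1.** The implication $1\Rightarrow2$ follows from (6.1).

$2\Rightarrow3$. Uniform continuity gives $f$ a limit $V_i\in\Pi$ at each vertex $\delta_i$. Let $\phi:\Xi\to\mathbb R$ have its unique maximum at $i$, and let $P_t\propto e^{t\phi}$. Then $P_t\to\delta_i$ as $t\to\infty$, and $f(P_t)$ maximizes $\mathbb E_Q[\phi]$ over $\Pi$ up to an error of $(\log n)/t$. Thus $V_i$ is a maximizer. By continuity, this remains true whenever $\phi(i)=\max\phi$.

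Taking $\phi=-1_{\{j\}}$ for $j\ne i$ gives $V_i(j)=\nu(j):=\min_{Q\in\Pi}Q(j)$. Hence $V_i=\nu+(1-\nu(\Xi))\delta_i$. These points are the vertices of $\{Q:Q\ge\nu\}$, a set that contains $\Pi$. The two sets are therefore equal.

$3\Rightarrow1$. If $\nu(\Xi)=1$, then $f$ is constant. Otherwise, let $T_i$ replace $P(i)$ by $\max\{P(i),\nu(i)\}$ and rescale the other coordinates. The chain rule writes $\mathsf D(P'\|P)$ as the binary divergence between $P'(i)$ and $P(i)$, plus $1-P'(i)$ times the divergence conditional on $\xi\ne i$. The map $T_i$ increases neither term.

Apply the $T_i$ cyclically, and let $c_m$ be the product of the first $m$ rescaling factors. By induction, the iterates satisfy
$$c_mP\le P_m\le\max\{\nu,c_mP\}.$$
Thus $c_m$ decreases to some $c\ge1-\nu(\Xi)>0$, and the individual factors tend to one. It follows that $\liminf P_m\ge\nu$, so $P_m\to\max\{\nu,cP\}$. This limit is $f(P)$, because $w=\max\{\nu/P,c\}$ satisfies (3.1). Passing to the limit proves statement 1. ∎

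**Lemma 6.1.** *If $p,p'\ge0$ and $0<w,w'\le W$, then*
$$\big(\sqrt{wp}-\sqrt{w'p'}\big)^2\le\tfrac12(wp-w'p')\log\frac w{w'}+W\big(\sqrt p-\sqrt{p'}\big)^2 .$$

*Proof.* By symmetry and monotonicity in $W$, assume $w\le w'=W$. Put $a=\sqrt{wp}$, $b=\sqrt{w'p'}$ and $s=\frac12\log(w'/w)\ge0$. The right side minus the left side equals
$$(e^{2s}-1-s)a^2-2(e^s-1)ab+sb^2 .$$
This form is nonnegative because
$$(e^s-1)^2\le s\int_0^se^{2u}du=\tfrac s2(e^{2s}-1)\le s(e^{2s}-1-s).\qquad∎$$

**Proof of Proposition 3.2.** Sum Lemma 6.1 over $\Xi$. The logarithmic terms have a nonpositive sum, by (3.1) for $w$ and for $w'$. ∎

### 6.2 Proofs of Section 4

Let $\mathsf J(Q,Q')=\mathsf D(Q\|Q')+\mathsf D(Q'\|Q)$. For $s=|\log(q/q')|$ we have
$$(q-q')\log(q/q')=s\coth(s/4)\,(\sqrt q-\sqrt{q'})^2,\qquad 4\le s\coth(s/4)\le4+s .$$
Consequently,
$$4\mathsf H^2(Q,Q')\le\mathsf J(Q,Q')\le(4+\log T)\,\mathsf H^2(Q,Q')\quad\text{if } T^{-1}Q'\le Q\le TQ'. \tag{6.2}$$
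Below, $|\cdot|$ is the Euclidean norm, and Lipschitz maps into $\Pi$ refer to the metric $\mathsf H$.

**Lemma 6.2 (Extension for $\mathsf J$).** *Let $\Gamma$ be a compact convex set of distributions with a common support, and let $A\subset\mathbb R^n$ be nonempty. Any $\varphi:A\to\Gamma$ with $\mathsf J(\varphi(a),\varphi(b))\le c|a-b|^2$ extends to a map $\mathbb R^n\to\Gamma$ with the same property.*

*Proof.* By Zorn's lemma, it suffices to add one point $x$. By compactness, it suffices to satisfy the constraints of finitely many $a_i\in A$. Write $Q_i=\varphi(a_i)$. For a probability vector $\lambda$, put $\bar Q=\sum_i\lambda_iQ_i$. Then
$$\begin{aligned}\sum_i\lambda_i\mathsf J(Q_i,\bar Q)&=\sum_i\lambda_i\langle Q_i-\bar Q,\log Q_i\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\mathsf J(Q_i,Q_j)\\&\le\tfrac c2\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|^2\le c\sum_i\lambda_i|a_i-x|^2 .\end{aligned}$$
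Each $\mathsf J(Q_i,\cdot)$ is convex and continuous on $\Gamma$. The minimax theorem thus yields one $Q\in\Gamma$ with $\mathsf J(Q_i,Q)\le c|a_i-x|^2$ for all $i$. ∎

**Lemma 6.3 (Approximate extension for $\mathsf H$).** *Let $A\subset\mathbb R^n$ be nonempty and compact, with diameter at most $\Delta$. Let $\varphi:A\to\Pi$ be $1$-Lipschitz and $t\in(0,1)$. There is an $M$-Lipschitz map $\gamma:\mathbb R^n\to\Pi$, with $M^2=1+\frac14\log(n/t)$, such that $\mathsf H^2(\gamma(a),\varphi(a))\le t\Delta^2$ on $A$.*

*Proof.* For each $\xi$, choose a member of $\varphi(A)$ with the largest mass at $\xi$. Let $\bar Q$ be the average of these $n$ distributions, and put $\gamma=(1-t)\varphi+t\bar Q$ on $A$. Then $t\bar Q\le\gamma(a)\le n\bar Q$.

By convexity of $\mathsf H^2$, the map $\gamma$ is $1$-Lipschitz and $\mathsf H^2(\gamma(a),\varphi(a))\le t\Delta^2$. By (6.2), Lemma 6.2 applies with $\Gamma=\operatorname{conv}\gamma(A)\subset\Pi$ and $c=4+\log(n/t)$. Finally, $\mathsf H^2\le\mathsf J/4$. ∎

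**Lemma 6.4 (Changing mixture weights).** *Let $Q_i$ be finitely many distributions with pairwise Hellinger distances at most $\Delta$, and let $\phi,\phi'$ be unit vectors. Then $U=\sum\phi_i^2Q_i$ and $U'=\sum\phi_i'^2Q_i$ satisfy $\mathsf H(U,U')\le3\Delta|\phi-\phi'|$.*

*Proof.* Fix $\xi$, and let $b_i,u,u'$ be the square roots of $Q_i(\xi),U(\xi),U'(\xi)$. Then
$$u^2-u'^2=\sum_i(\phi_i-\phi_i')(b_i-u)\cdot(\phi_i+\phi_i')(b_i+u).$$
The vector with entries $(\phi_i+\phi_i')(b_i+u)$ has norm at most $3(u+u')$. By Cauchy–Schwarz,
$$(u-u')^2\le9\sum_i(\phi_i-\phi_i')^2(b_i-u)^2.$$
Sum over $\xi$, and use $\mathsf H(Q_i,U)\le\Delta$, which holds by convexity. ∎

**Proof of Theorem 4.1.** Let $A\subset\mathbb R^n$ be the closure of $\{\sqrt{WP}:P\in\mathcal S_W\}$. By Proposition 3.2, $\sqrt{WP}\mapsto f(P)$ defines a $1$-Lipschitz map $\varphi:A\to\Pi$. We construct an extension $G:\mathbb R^n\to\Pi$ with squared Lipschitz constant at most $\frac12\log n+O(\sqrt{\log n})$. Then $g(P)=G(\sqrt{WP})$ proves the theorem.

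*Step 1: a partition of unity.* Put $\rho(x)=\operatorname{dist}(x,A)$ and $B=e^{\sqrt{\log n}}\ge e$. Let $\chi(u)=\cos(\pi u/2)$ on $[-1,1]$ and $\chi(u)=0$ elsewhere. The map $u\mapsto(\chi(u-j))_{j\in\mathbb Z}$ is $\frac\pi2$-Lipschitz, with values in the unit sphere of $\ell_2$. For $x\notin A$, $j\in\mathbb Z$ and $z\in\mathbb Z^n$, set
$$\phi_{j,z}(x)=\chi(\log_B\rho(x)-j)\prod_{i=1}^n\chi(B^{-j-2}x_i-z_i).$$
Then $\phi(x)$ is a finitely supported unit vector. Call $(j,z)$ *active* at $x$ if $\phi_{j,z}(x)>0$. In that case $B^{j-1}<\rho(x)<B^{j+1}$.

Nonnegative unit vectors satisfy $|\bigotimes u_i-\bigotimes u_i'|^2\le\sum|u_i-u_i'|^2$, because $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[0,1]$. For fixed $j$, the vector of products is therefore $\frac\pi2B^{-j-2}$-Lipschitz. Hence
$$\limsup_{x'\to x}\frac{|\phi(x)-\phi(x')|}{|x-x'|}\le\frac{\pi}{2\rho(x)}\Big(\frac1{\log B}+\frac1B\Big)\le\frac{\pi}{\rho(x)\log B}. \tag{6.3}$$

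*Step 2: local extensions.* Let $A_{j,z}$ consist of the points of $A$ within distance $2\sqrt nB^{j+2}$ of $B^{j+2}z$. When it is nonempty, apply Lemma 6.3 with $\Delta=4\sqrt nB^{j+2}$ and $t=1/(16nB^6)$. This gives $M$-Lipschitz maps $\gamma_{j,z}:\mathbb R^n\to\Pi$, where
$$M^2=1+\tfrac14\log(16n^2B^6)=\tfrac12\log n+O(\sqrt{\log n}),$$
such that
$$\mathsf H(\gamma_{j,z}(x),\varphi(a))\le M|x-a|+B^{j-1}\qquad\forall x\in\mathbb R^n,\ a\in A_{j,z}. \tag{6.4}$$
If $(j,z)$ is active at $x$, then $A_{j,z}$ contains every $a\in A$ with $|a-x|\le2\rho(x)$. Define $G=\varphi$ on $A$, and $G=\sum\phi_{j,z}^2\gamma_{j,z}$ elsewhere. Its values lie in $\Pi$ by convexity.

*Step 3: the Lipschitz constant.* Fix $x\notin A$ and a nearest point $a\in A$. By (6.4) and convexity, $\mathsf H(G(x),\varphi(a))\le(M+1)\rho(x)$. For $b\in A$ we have $|a-b|\le2|x-b|$, so
$$\mathsf H(G(x),G(b))\le(M+3)|x-b|. \tag{6.5}$$

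For $x'$ close to $x$, we have $|a-x'|\le2\rho(x')$ and $\rho(x')\le2\rho(x)$. Every index active at $x$ or $x'$ therefore satisfies $\mathsf H(\gamma_{j,z}(x),\varphi(a))\le(M+2)\rho(x)$. Pass from $G(x)$ to $G(x')$ by changing first the weights and then the components. Lemma 6.4 and convexity give
$$\mathsf H(G(x),G(x'))\le6(M+2)\rho(x)\,|\phi(x)-\phi(x')|+M|x-x'| .$$
By (6.3) and (6.5), the pointwise Lipschitz constant of $G$ is everywhere at most
$$M+\max\{3,\ 6\pi(M+2)/\log B\}=M+O(1).$$
Following line segments, the same bound holds globally. ∎

The lower bounds reduce to the case $W=1$.

**Lemma 6.5 (Dilution).** *Suppose every shift rule for $\Pi_0\subset\mathcal P(\Xi_0)$ has amplification at least $\lambda$. Add a nonempty finite set $Z$ to $\Xi_0$, let $U$ be uniform on $Z$, and put $\Pi=\frac12\Pi_0+\frac12U$. Then every $W$-faithful rule for $\Pi$ has amplification at least $W\lambda$.*

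*Proof.* Put $\iota(P)=\frac1{2W}P+(1-\frac1{2W})U$. Let $w$ equal $W$ on $\Xi_0$ and $W/(2W-1)$ on $Z$. Since $\mathbb E_Q[\log w]$ is constant on $\Pi$, this is a weight function for $\iota(P)$ whenever $P\in\Pi_0$. If $g$ is $W$-faithful, then $P\mapsto2g(\iota(P))|_{\Xi_0}$ is therefore a shift rule for $\Pi_0$. By homogeneity of $\mathsf H^2$, its amplification is at most $\Lambda(g)/W$. ∎

**Proof of Theorem 4.2.** We use Friedman's theorem [11, 3]. For every large even number of vertices, there is a $17$-regular graph $(V,\mathcal E)$ whose nontrivial adjacency eigenvalues are at most $8+o(1)$ in absolute value. The spectral gap implies that the graph is connected, has no bridge, and has diameter $O(\log|V|)$. Take the largest even $|V|$ with $17|V|<n$, and put $m=|\mathcal E|$.

*Step 1: the polytope.* Let $\Xi_0=\mathcal E\times\{0,1\}$, which has $17|V|$ points. Identify edge sets with vectors $\beta\in\mathbb F_2^{\mathcal E}$, and let $P_\beta$ be uniform on $\{(e,\beta_e):e\in\mathcal E\}$. Then $m\mathsf H^2(P_\beta,P_{\beta'})$ is twice the Hamming distance between $\beta$ and $\beta'$.

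Let $\mathcal C$ be the space of edge sets in which all degrees are even, and put $\Pi_0=\operatorname{conv}\{P_c:c\in\mathcal C\}$. Every edge lies on a cycle, so $\Pi_0$ has a member with full support. By Lemma 6.5, it suffices to bound $\Lambda=\Lambda(g)$ for an arbitrary shift rule $g$ onto $\Pi_0$. We may assume $\Lambda\le\log n$.

*Step 2: the repair.* Write $g(P_\beta)=\mathbb E[P_c]$ for a random $c\in\mathcal C$, and define
$$u_\beta(e)=m\,g(P_\beta)(e,1-\beta_e)=\Pr(e\in\beta+c).$$
Fix $y\in V$. For $x\ne y$, let $\mathcal C_x$ be the coset of edge sets whose vertices of odd degree are exactly $x$ and $y$. Put $\mathcal C_y=\mathcal C$. Let
$$K=\big\lfloor\log_{16}(|V|/\log^3n)\big\rfloor,$$
and let $\mathcal B(x)$ be the set of edges with an endpoint at distance less than $K$ from $x$. For $\beta\in\mathcal C_x$, three facts hold.

(a) $\sum_eu_\beta(e)=O(\log^2n)$. Indeed, adding a shortest path from $x$ to $y$ to $\beta$ gives some $c_0\in\mathcal C$, and $g$ fixes $P_{c_0}$. Hence
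$$\sum_eu_\beta(e)\le m\mathsf H^2(g(P_\beta),P_\beta)\le(\sqrt\Lambda+1)^2\,m\mathsf H^2(P_\beta,P_{c_0})=O(\log^2n).$$

(b) If $\operatorname{dist}(x,y)\ge K$, then $\sum_{e\in\mathcal B(x)}u_\beta(e)\ge K$. Indeed, each $\beta+c$ contains a path from $x$ to $y$, whose first $K$ edges lie in $\mathcal B(x)$.

(c) If $\beta'$ differs from $\beta$ in one edge, then $|\sqrt{u_\beta}-\sqrt{u_{\beta'}}|^2\le1+2\Lambda$. That edge contributes at most $1$, and the others contribute at most $m\mathsf H^2(g(P_\beta),g(P_{\beta'}))$ in total.

Let $a_x\in\mathbb R^{\mathcal E}$ be the coordinatewise square root of the average of $u_\beta$ over $\mathcal C_x$. Facts (a) and (b) hold for this average too. For adjacent $x,x'$, adding the edge $xx'$ is a bijection from $\mathcal C_x$ to $\mathcal C_{x'}$. By (c) and convexity,
$$|a_x-a_{x'}|^2\le1+2\Lambda. \tag{6.6}$$

*Step 3: expansion.* Let $x$ be a uniform vertex, $x'$ a uniform neighbor, and $\bar a=\mathbb E\,a_x$. At most $16^K\le|V|/\log^3n$ vertices lie at distance less than $K$ from a given vertex. By (b),
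$$\mathbb E\,|a_x1_{\mathcal B(x)}|^2\ge(1-o(1))K.$$
Each edge belongs to $\mathcal B(x)$ with probability at most $2/\log^3n$. By (a),
$$\mathbb E\,|\bar a1_{\mathcal B(x)}|^2\le2|\bar a|^2/\log^3n=o(1).$$
The triangle inequality gives $\mathbb E|a_x-\bar a|^2\ge(1-o(1))K$. The Poincaré inequality and (6.6) now yield
$$1+2\Lambda\ge\mathbb E|a_x-a_{x'}|^2\ge2\Big(1-\frac8{17}-o(1)\Big)K .$$
Thus $\Lambda\ge\big(\frac9{17\log16}-o(1)\big)\log n$, and $\frac9{17\log16}>0.1909$. ∎

**Proof of Theorem 4.3.** If $\mathsf D(\widehat P_N\|P)\le r$, then $\mathsf H^2(g(P),g(\widehat P_N))\le\lambda r$, so no risk is underestimated. The complementary event has probability at most $(N+1)^ne^{-rN}$ by the method of types [7, Chapter 11].

Conversely, let $\lambda$ be admissible, and let $P'$ have rational entries with $\mathsf D(P'\|P)<r$. Suppose $\mathsf H^2(g(P),g(P'))>\lambda r$. Some loss then strictly separates $g(P)$ from the compact convex ambiguity set at $P'$. Its risk is underestimated whenever $\widehat P_N=P'$. For infinitely many $N$, this event has probability at least $(N+1)^{-n}e^{-N\mathsf D(P'\|P)}$, contradicting admissibility.

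Hence $\mathsf H^2(g(P),g(P'))\le\lambda\mathsf D(P'\|P)$ for rational $P'$ and all $P$. For general $P'$, choose rational $P_j\to P'$ with the same support and pass to the limit in
$$\mathsf H(g(P),g(P'))\le\sqrt{\lambda\mathsf D(P_j\|P)}+\sqrt{\lambda\mathsf D(P_j\|P')}.$$
Now (6.1) gives $\Lambda(g)\le4\lambda$. ∎

### 6.3 Proofs of Section 5

**Proof of Theorem 5.1.** The function $F$ is smooth on $\mathcal Z$ and tends to infinity at its boundary [12]. The log-concave density $\mu_z$ has mean $\bar v=-\nabla F(z)$ and positive definite covariance $\nabla^2F(z)$. Also, $\int\Psi\,d\nu_z=\bar v$.

Write $|h|_z^2=h^\top\nabla^2F(z)h$. Differentiating $F(tz)=F(z)-k\log t$ gives $z^\top\bar v=k$ and $\nabla^2F(z)z=\bar v$. By Cauchy–Schwarz,
$$|h^\top\bar v|\le\sqrt k\,|h|_z. \tag{6.7}$$

*Step 1: feasibility.* Let $Q^\circ\in\Pi$ have full support. The linear function $z\mapsto\mathbb E_{Q^\circ}[z^\top\Psi]$ is positive on $\overline{\mathcal Z}\setminus\{0\}$, so the last term of (5.1) is at least $c|z|$ for some $c>0$. Moreover, $F(z)\ge-k\log|z|-O(1)$. The objective is thus coercive and strictly convex, and it has a unique minimizer $z\in\mathcal Z$.

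The first-order condition says that $\int\Psi\,dg(P)$ belongs to $\{1\}\times E$ and maximizes $z^\top y$ there. With $w=2We^{-z^\top\Psi}\le2W$, it follows that
$$g(P)\in\Pi\quad\text{and}\quad g(P)\text{ minimizes }\mathbb E_Q[\log w]\text{ over }\Pi. \tag{6.8}$$

*Step 2: comparison with $\mathcal S_W$.* Let $P_0$ have a weight function $w_0\le W$, and put $Q_0=w_0P_0$. By (3.1) and (6.8),
$$\int\log(w/w_0)\,d(g(P)-Q_0)\le0.$$
Apply Lemma 6.1, with bound $2W$, to the part $wP-w_0P_0$. For the part $\tau\nu_z$, use $\log(w/w_0)\ge\log2-z^\top\Psi$. This gives
$$2\mathsf H^2(wP,Q_0)+\tau\bar v_0\log2\le4W\mathsf H^2(P,P_0)+\tau k\le5W\mathsf H^2(P,P_0).$$
Taking the infimum over $P_0$ gives the first bound below, and subadditivity gives the second:
$$\bar v_0\le8k,\qquad\mathsf H^2(g(P),Q_0)\le8W\mathsf H^2(P,P_0). \tag{6.9}$$
By continuity and Proposition 3.2, the pointwise Lipschitz constant of $g$ is at most $\sqrt{8W}$ wherever $\rho=0$.

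*Step 3: the reweighted part.* Fix $P$ with $\rho>0$, and let $\eta=\mathsf H(P,P')\to0$. Primes denote the objects belonging to $P'$, and $h=z'-z$. By the definition of $\tau$,
$$|\sqrt\tau-\sqrt{\tau'}|\le\sqrt{W/k}\;\eta. \tag{6.10}$$
Using (6.8) twice gives $\int h^\top\Psi\,d(g(P)-g(P'))\le0$, where $h^\top\Psi=\log(w/w')$. Lemma 6.1, (6.7) and (6.10) then imply
$$2\mathsf H^2(wP,w'P')+\tau'h^\top\big(\nabla F(z+h)-\nabla F(z)\big)\le4W\eta^2+(\sqrt\tau+\sqrt{\tau'})\sqrt W\,\eta\,|h|_z .$$

Since $F$ is convex and $\nabla^2F(z)$ is positive definite, the inner product on the left is at least $c\min\{|h|,|h|^2\}$ for some $c=c(z)>0$. Hence $h\to0$, and the inner product equals $(1+o(1))|h|_z^2$. Solving the resulting quadratic inequality shows that, for small $\eta$,
$$\sqrt\tau\,|h|_z\le4\sqrt W\eta,\qquad\mathsf H^2(wP,w'P')\le3W\eta^2. \tag{6.11}$$

*Step 4: the synthetic part.* By joint convexity and differentiation of $\sqrt{\mu_z}$,
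$$\mathsf H^2(\nu_z,\nu_{z'})\le\int_{\mathcal K}v_0\big(\sqrt{\mu_z}-\sqrt{\mu_{z'}}\big)^2dv=\tfrac14\mathbb E_{\mu_z}\big[v_0\,(h^\top(v-\bar v))^2\big]+o(|h|^2).$$
Borell's lemma [4] implies that any affine function $X$ of a log-concave random vector satisfies $(\mathbb EX^4)^{1/4}\le C\,\mathbb E|X|$, with $C$ universal. Together with Cauchy–Schwarz, this bounds the last display by $C'\bar v_0|h|_z^2$ for small $h$. By (6.9)–(6.11),
$$\mathsf H(\tau\nu_z,\tau'\nu_{z'})\le|\sqrt\tau-\sqrt{\tau'}|\sqrt{\bar v_0}+\sqrt{\tau'}\,\mathsf H(\nu_z,\nu_{z'})\le C''\sqrt{Wk}\;\eta .$$

By subadditivity, the pointwise Lipschitz constant of $g$ is $O(\sqrt{Wk})$ everywhere. Any two square-root densities are joined by a great-circle arc of square-root densities, whose length is at most $\pi/2$ times their distance. Hence $\Lambda(g)=O(Wk)$. ∎

**Proof of Proposition 5.1.** We adapt the idea of Kalton's construction [15, 17]. Put $\ell=d-2$ and $\epsilon=1/(16\ell^{3/2})$. Let $\Xi_0$ consist of two copies of $\{\pm1\}^\ell$. Let $\Pi_0$ consist of all $(1-\epsilon)\mu\oplus\epsilon\nu$, where $\mu,\nu$ are distributions on the two copies with
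$$\mathbb E_\mu[\xi]=\mathbb E_\nu[\xi]/(2\ell).$$
This takes $\ell+1$ equality constraints, and uniform $\mu,\nu$ are feasible. Lemma 6.5 with $|Z|=1$ adds one constraint. It therefore suffices to show that every shift rule for $\Pi_0$ has $\Lambda\ge\sqrt\ell/32$. We may assume $\Lambda\le\sqrt\ell/25$.

For $x\in\{\pm1\}^\ell$, put
$$\mu_x(\xi)=2^{-\ell}\Big(1+\frac{x^\top\xi}{2\ell}\Big),\qquad P_x=(1-\epsilon)\mu_x\oplus\epsilon U,$$
where $U$ is uniform. Write $g(P_x)=(1-\epsilon)\tilde\mu_x\oplus\epsilon\tilde\nu_x$. The distribution $(1-\epsilon)\mu_x\oplus\epsilon\delta_x$ lies in $\Pi_0$, at squared distance at most $2\epsilon$ from $P_x$. Hence $\eta=\mathsf H(\tilde\mu_x,\mu_x)$ satisfies $\eta^2\le4\Lambda\epsilon\le1/(100\ell)$.

Under $\mu_x$, the function $x^\top\xi$ has mean $\frac12$ and second moment $\ell$, and it is bounded by $\ell$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives
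$$\mathbb E_{\tilde\mu_x}[x^\top\xi]\ge\tfrac12-2\sqrt\ell\,\eta-\ell\eta^2\ge\tfrac14 .$$
The constraints force $\mathbb E_{\tilde\nu_x}[x^\top\xi]\ge\ell/2$. Averaging over $x$ and the coordinates, we find $x,x'$ that differ in a single coordinate $i$ and satisfy
$$|\mathbb E_{\tilde\nu_x}[\xi_i]-\mathbb E_{\tilde\nu_{x'}}[\xi_i]|\ge1.$$
Thus $\mathsf H^2(\tilde\nu_x,\tilde\nu_{x'})\ge\frac14$. On the other hand, $\mathsf H^2(P_x,P_{x'})\le1/(2\ell^2)$. Therefore $\Lambda\ge\epsilon\ell^2/2=\sqrt\ell/32$. ∎

## References

[1] S. I. Amoukou, E. Albini, T. Bewley, S. Mishra and M. Veloso. Entropic projection alignment: estimating, explaining, and improving model performance under distribution shift. *AISTATS*, 2026.

[2] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.

[3] C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.* 53, 2020.

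[4] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.

[5] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[6] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[7] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[8] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[9] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 1992.

[10] S. Dilworth, D. Kutzarova and M. Ostrovskii. Lipschitz-free spaces on finite metric spaces. *Canad. J. Math.* 72, 2020.

[11] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

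[12] O. Güler. Barrier functions in interior point methods. *Math. Oper. Res.* 21, 1996.

[13] J. Hainmueller. Entropy balancing for causal effects. *Political Analysis* 20, 2012.

[14] W. Johnson, J. Lindenstrauss and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* 54, 1986.

[15] N. Kalton. The uniform structure of Banach spaces. *Math. Ann.* 354, 2012.

[16] N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

[17] M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces* 1, 2013.

[18] G. Minty. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.* 76, 1970.

[19] OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

[20] T. Sutter, A. Krause and D. Kuhn. Robust generalization despite distribution shift via minimum discriminating information. arXiv:2106.04443, 2021.

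[21] B. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Sci.* 67, 2021.

[22] G. Wolfer and S. Watanabe. Geometric aspects of data-processing of Markov chains. arXiv:2203.04575, 2022.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

[24] Y. Yoshida and Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.
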